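# Finite Tests from the Weak Axiom: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauthier, Malhotra, and Troccoli Moretti (2024) show that a uniformly continuous functional characterization of a class of preferences yields a probably approximately correct test on finite demand data. Their proof imports a learnability theorem that rests on the fat-shattering dimension of income-Lipschitz demands. We give a short proof that uses no learning theory. By the weak axiom of revealed preference, every demand function is nearly constant on most cubes of a fine price grid. A union bound then shows that all demands fitting a random sample are close to one another. The Lipschitz assumption turns out to be unnecessary, and the required sample size is explicit.

**Keywords:** revealed preference, weak axiom, finite data, learnability

**JEL classification:** C12, D11, D12

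## 1 Introduction

Many classes of preferences are characterized by a restriction on the whole demand function, yet an analyst sees only finitely many choices of a decision maker (DM). Gauthier, Malhotra, and Troccoli Moretti (2024), henceforth GMT, close this gap with a simple procedure. The analyst samples prices, fits any preference to the data, and rejects the class if the fitted demand violates the restriction by a wide enough margin. Their main result, Theorem 3.1, says that this test is probably approximately correct (PAC).

The difficulty lies in one step. The analyst needs a sample size, independent of the unknown preference, at which *every* rationalizing demand is likely to be close to the true one. GMT take it from Beigman and Vohra (2006). That route first bounds the fat-shattering dimension of the class of demands, and then applies the general theory that converts such a bound into a sample size. This paper replaces both parts with two budget inequalities, a comparison of volumes, and a union bound.

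The argument runs as follows. Normalize income to one, fix a good $i$ and a quantity $t>0$, and let $a=e_i/t$, where $e_i$ is the $i$th unit vector. Suppose the DM buys less than $t$ units of good $i$ at prices $p$, and move prices from $p$ toward $a$. The old bundle remains affordable. Any bundle in the new budget with more than $t$ units of good $i$ was already affordable at $p$, so the DM cannot switch to it. Demand therefore crosses the level $t$ at most once on each ray from $a$.

It follows that the cubes of a fine grid on which demand moves appreciably across $t$ lie in a thin shell. Applying this to finitely many levels shows that demand is nearly constant on most cubes. On a cube where two demands are both nearly constant, one common observation makes them close throughout.

The complete proof consists of Lemma 2.1, Proposition 2.2, and the few lines after Theorem 3.1. It invokes no result from the literature. Like GMT's Definition 4, it takes prices to have a density, which may be arbitrary. It uses no Lipschitz constant, differentiability, or monotonicity of preferences.

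Section 2 introduces the model and proves learnability. Section 3 proves the theorem. Section 4 discusses the sample size and the role of the assumptions, and Section 5 concludes.

### 1.1 Related Literature

The closest work is GMT. The procedure and the theorem are theirs, as is the short passage from learnability to testing in Section 3. A later revision (Gauthier, Malhotra, and Troccoli Moretti, 2026) assumes that demand is Lipschitz in prices and income jointly, and again derives its learning lemma from Beigman and Vohra (2006). We prove the 2024 theorem, in which price responses have no uniform bound. Theorem and definition numbers attributed to GMT refer to that version.

Mas-Colell (1978) and Kübler, Malhotra, and Polemarchakis (2021) recover preferences and demand from observations that become dense, under Lipschitz-type conditions. Those results concern a fixed true preference. The test needs one sample size that serves for all preferences.

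Our ingredients have classical sources. Pivoting a budget is the argument behind the compensated law of demand (Samuelson, 1938; Mas-Colell, Whinston, and Green, 1995, Section 2.F). The resulting single-crossing property is a form of quasimonotonicity (John, 1998). Obtaining uniform convergence by confining large oscillations to a small set goes back at least to Blum (1955) and Billingsley and Topsøe (1967). Carlier, Delalande, and Mérigot (2024, Theorem 2.1) bound the size of such a set for gradients of convex functions. Our contribution is an elementary bound of this kind under the weak axiom alone, and its use in place of learning theory.

## 2 Setup

Bundles lie in a compact convex set $\mathcal X\subset\mathbb R^l_+$. Fix $b\ge1$ such that $z_1+\dots+z_l\le b$ for all $z\in\mathcal X$. Prices lie in $\mathcal P\subset\mathbb R^l_{++}$, and the budget at $p$ is $\mathbf B_p=\{z\in\mathcal X:p\cdot z\le1\}$.

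Let $\mathcal M$ be any set of complete, transitive, strongly convex preferences, each of which has a best bundle $x_\succeq(p)$ in every budget. Strong convexity means that $z\succeq z'$ and $z\ne z'$ imply $\alpha z+(1-\alpha)z'\succ z'$ for $\alpha\in(0,1)$. GMT's smooth, monotone, income-Lipschitz preferences form one such set.

Strong convexity makes the best bundle unique. Two chosen bundles that are each affordable at the other's prices are indifferent, and hence equal. Thus every demand $x=x_\succeq$ satisfies the weak axiom:

$$q\cdot x(p)\le1\ \text{ and }\ p\cdot x(q)\le1\quad\Longrightarrow\quad x(p)=x(q).\tag{WA}$$

The DM has a true preference $\succeq^*\in\mathcal M$. Prices $p^1,p^2,\dots$ are drawn independently from a distribution $\sigma$ with a density $f$ on $\mathbb R^l$. The dataset of size $n$ is $D_n=\{(p^j,x_{\succeq^*}(p^j))\}_{j=1}^n$. By uniqueness of best bundles, $\succeq\in\mathcal M$ *rationalizes* $D_n$ exactly when $x_\succeq(p^j)=x_{\succeq^*}(p^j)$ for all $j\le n$. The *generalization error* between two preferences is

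$$\operatorname{erf}(\succeq,\succeq')=\int_{\mathcal P}|x_\succeq(p)-x_{\succeq'}(p)|^2\,d\sigma .$$

Demands and test statistics are taken to be measurable.

### Probably Approximately Correct Tests

A test $\mathcal T$ assigns to each dataset the value $0$ (reject) or $1$ (do not reject).

**Definition 1 (PAC Test).** Let $\mathcal C\subset\mathcal M$ and $\delta\in(0,1)$. A test is *$\delta$-sound* at sample size $n$ if $\mathbb P[\mathcal T(D_n)=0]\le\delta$ for every $\succeq^*\in\mathcal C$. It is *asymptotically complete* if $\mathbb P[\mathcal T(D_n)=0]\to1$ for every $\succeq^*\in\mathcal M\setminus\mathcal C$. It is a *PAC test for $\mathcal C$ at level $\delta$* if it is asymptotically complete and is $\delta$-sound for all large $n$.

That is, the size of the test is at most $\delta$, and its power against each alternative tends to one.

### 2.1 Preference Learnability

Given $K\ge1$ and a positive integer $m$, divide $[0,K)^l$ into $m^l$ half-open cubes of side $r=K/m$. Given $\eta>0$, call a cube *rough* for a demand $x$ if it contains prices $p,q\in\mathcal P$ with $x_i(q)-x_i(p)>3\eta$ for some good $i$.

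**Lemma 2.1.** *For any demand $x$ satisfying (WA), the rough cubes have total volume at most $2l^2b^3K^l\,r/\eta^2$.*

*Proof.* For a good $i$ and a level $t\in\{\eta,2\eta,\dots\}$ with $t\le b$, let $Z$ be the union of the cubes that contain both a price where $x_i\le t-\eta$ and a price where $x_i\ge t+\eta$. There are at most $lb/\eta$ such sets, and every rough cube lies in one of them. It therefore suffices to show that $\operatorname{vol}Z\le 2lb^2K^lr/\eta$.

Put $a=e_i/t$ and $h=2rbt/\eta$. We claim that

$$u\in Z\ \text{ and }\ h\le s<1\quad\Longrightarrow\quad(1-s)u+sa\notin Z.\tag{1}$$

Suppose not. Choose $p$ in the cube of $u$ with $x_i(p)\le t-\eta$, and $q$ in the cube of $(1-s)u+sa$ with $x_i(q)\ge t+\eta$. Then $q=(1-s)p+sa+d$, where each coordinate of $d$ is at most $2r$ in absolute value. In particular, $|d\cdot z|\le2rb\le s\eta/t$ for all $z\in\mathcal X$. Since $p\cdot x(p)\le1$ and $q\cdot x(q)\le1$,

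$$
\begin{aligned}
q\cdot x(p)&\le(1-s)+s(1-\eta/t)+s\eta/t=1,\\
(1-s)\,p\cdot x(q)&\le1-s(1+\eta/t)+s\eta/t=1-s.
\end{aligned}
$$

As $x(p)\neq x(q)$, this contradicts (WA) and proves (1).

Now let $S=\{(1-s)u+sa:u\in Z,\ 0\le s<1\}$. This set contains $Z$ and is a finite union of convex sets. If $h<1$, shrinking $S$ toward $a$ by the factor $1-h$ gives a subset of $S$ that misses $Z$, by (1). Hence

$$\operatorname{vol}Z\le\bigl(1-(1-h)^l\bigr)\operatorname{vol}S\le lh\operatorname{vol}S .$$

If $h\ge1$, the bound $\operatorname{vol}Z\le lh\operatorname{vol}S$ is trivial. Finally, $S$ lies in a box whose $i$th side is $\max\{K,1/t\}\le Kb/t$ and whose other sides are $K$. Thus $\operatorname{vol}Z\le lh\,K^lb/t=2lb^2K^lr/\eta$. ∎

The location of the rough cubes depends on the demand, but the bound on their volume does not. One grid therefore serves all of $\mathcal M$.

**Proposition 2.2.** *For all $\epsilon,\delta>0$ there is a number $n(\epsilon,\delta)$, depending otherwise only on $\sigma$, $l$, and $b$, with the following property. If $n\ge n(\epsilon,\delta)$, then with probability greater than $1-\delta$, every pair $\succeq,\succeq'\in\mathcal M$ whose demands agree at $p^1,\dots,p^n$ satisfies $\operatorname{erf}(\succeq,\succeq')\le\epsilon$.*

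*Proof.* Set $\theta=\epsilon/(16b^2)$ and $\eta=\sqrt{\epsilon/(72l)}$. Choose $K\ge1$ so large that $G=\{p\in[0,K)^l:f(p)\le K\}$ has probability at least $1-\theta$. Then choose $m$ so large that the bound in Lemma 2.1 is at most $\theta/K$, and put $N=m^l$.

Call a cube *light* if its probability is below $\theta/N$. The chance that the sample misses some cube that is not light is at most $Ne^{-n\theta/N}$. This is less than $\delta$ once

$$n>\frac N\theta\log\frac N\delta.\tag{2}$$

Suppose no such cube is missed, and let $x,y$ be any two demands that agree on the sample. Discard four sets of prices: the complement of $G$, the light cubes, the part of $G$ in cubes rough for $x$, and the part of $G$ in cubes rough for $y$. Each has probability at most $\theta$. Every remaining price $p$ shares a cube with some $p^j$, so for each good $i$,

$$|x_i(p)-y_i(p)|\le|x_i(p)-x_i(p^j)|+|y_i(p^j)-y_i(p)|\le6\eta .$$

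On the discarded sets, $|x-y|^2\le2b^2$. Therefore $\int|x-y|^2d\sigma\le36l\eta^2+8b^2\theta=\epsilon$. ∎

## 3 Framework and Testing Procedure

### Functional Restrictions

A *functional restriction* for $\mathcal C$ is a map $\mathcal R:\mathcal M\times\mathcal P\to\mathbb R$ such that $\mathcal R(\succeq)(\cdot)$ vanishes identically if and only if $\succeq\in\mathcal C$. The size of a violation is

$$\rho(\succeq)=\Bigl(\int_{\mathcal P}[\mathcal R(\succeq)(p)]^2\,d\sigma\Bigr)^{1/2}.$$

**Definition 2 (Uniform Continuity).** The restriction is *uniformly continuous* with modulus $\gamma$, where $\gamma(0)=0$ and $\gamma(\epsilon)>0$ for $\epsilon>0$, if:

- **(R1)** for all $\succeq'\in\mathcal C$, $\succeq\in\mathcal M$, and $\epsilon>0$, the inequality $\operatorname{erf}(\succeq,\succeq')<\gamma(\epsilon)$ implies $\rho(\succeq)<\epsilon$;
- **(R2)** $\gamma$ is continuous, $\rho$ is continuous with respect to $\operatorname{erf}$, and $\rho>0$ outside $\mathcal C$.

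Condition (R1) is GMT's Definition 4. Condition (R2) records the continuity and positivity that they assume in their Introduction, and that their proof uses to make the test statistic converge to a positive limit. Section 4.2 returns to it.

### 3.1 Algorithmic Procedure

GMT's procedure is the following.

1. Fix positive sequences $\epsilon_k\to0$ and $\delta_k\to0$, and start at stage $k=1$.
2. Choose $n_k$ so that, whatever $\succeq^*\in\mathcal M$ is, there is an event $E_k$ of probability greater than $1-\delta_k$ on which every $\succeq\in\mathcal M$ rationalizing $D_{n_k}$ has $\operatorname{erf}(\succeq,\succeq^*)\le\epsilon_k$.
3. Select any $\succeq_k\in\mathcal M$ rationalizing $D_{n_k}$, and compute $T_k=\gamma(\rho(\succeq_k))$.
4. Reject if $T_k>\epsilon_k$. Otherwise, repeat from Step 2 at stage $k+1$.

On a finite dataset, the procedure stops when it calls for more observations than are available. Let $\mathcal T(D_n)=0$ if it has rejected by then, and $\mathcal T(D_n)=1$ otherwise.

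**Theorem 3.1.** *Let $\mathcal R$ be a uniformly continuous restriction for $\mathcal C$. Then Step 2 can be carried out at every stage. However the choices in Steps 1–3 are made:*

1. *if $\succeq^*\in\mathcal C$, then $\mathbb P[T_k>\epsilon_k]<\delta_k$ for every $k$;*
2. *if $\succeq^*\notin\mathcal C$, then $\mathbb P[T_k>\epsilon_k]>1-\delta_k$ for all large $k$.*

*Consequently, $\mathcal T$ is a PAC test for $\mathcal C$ at level $\delta$ whenever $\sum_k\delta_k\le\delta$. For arbitrary sequences in Step 1 and any $\delta\in(0,1)$, it is a PAC test at level $\delta$ when run with $n_k=n(\epsilon_k,\min\{\delta_k,2^{-k}\delta\})$.*

*Proof.* By Proposition 2.2, any $n_k\ge n(\epsilon_k,\delta_k)$ meets the requirement of Step 2.

1. Let $\succeq^*\in\mathcal C$. Every $\succeq\in\mathcal M$ satisfies
$$\gamma(\rho(\succeq))\le\operatorname{erf}(\succeq,\succeq^*).\tag{3}$$
Otherwise $\rho(\succeq)>0$, and (R1) with $\epsilon=\rho(\succeq)$ would give $\rho(\succeq)<\rho(\succeq)$. Hence $T_k\le\epsilon_k$ on $E_k$.

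2. Let $\succeq^*\notin\mathcal C$. By (R2), $\gamma\circ\rho$ is positive and continuous at $\succeq^*$. So there is $c>0$ such that $\operatorname{erf}(\succeq,\succeq^*)\le c$ implies $\gamma(\rho(\succeq))>c$. Once $\epsilon_k\le c$, we have $T_k>\epsilon_k$ on $E_k$.

By part 1 and a union bound, the size of $\mathcal T$ is at most $\sum_k\delta_k$ for every $n$. If $n\ge\max\{n_1,\dots,n_k\}$ and $T_k>\epsilon_k$, then $\mathcal T(D_n)=0$. Part 2 and $\delta_k\to0$ therefore give asymptotic completeness. For the last assertion, apply these conclusions with $\min\{\delta_k,2^{-k}\delta\}$ in place of $\delta_k$. ∎

*Remark.* GMT verify soundness one stage at a time, which is part 1. The sum accounts for the repeated chances to reject. One can instead take increasing $n_k$ and judge $D_n$ only by the last stage with $n_k\le n$. Parts 1 and 2 show that this test is PAC at every level, for any sequences in Step 1.

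*Remark.* Soundness also holds as a statement about the dataset. The event in Proposition 2.2 controls all pairs of rationalizing preferences at once. On that event, (3) rules out rejection whenever some member of $\mathcal C$ rationalizes the data. With the sample sizes in the last assertion of the theorem, the probability that the data are both rejected and $\mathcal C$-rationalizable is thus at most $\delta$, whatever the true preference.

## 4 Extensions and Other Properties

Nothing in this section is needed for Theorem 3.1.

### 4.1 Dataset Size

For fixed $\delta$, the sample size quoted in GMT's Appendix is of order $\epsilon^{-(l+2)}\log^2(1/\epsilon)$. For distributions such as the uniform one in their simulations, the elementary argument gives a smaller order.

**Corollary 1.** *If $\mathcal P$ and $f$ are bounded, then for $\epsilon,\delta\in(0,1/2)$ one may take*

$$n(\epsilon,\delta)=O\Bigl(\epsilon^{-(l+1)}\log^l(1/\epsilon)\,\log\frac1{\epsilon\delta}\Bigr),$$

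*where the constant depends only on $l$, $b$, and the two bounds.*

*Proof.* Fix $K\ge1$ with $\mathcal P\subset[0,K)^l$ and $f\le K$. Let $\omega_x(p)\le b$ be the largest oscillation of a coordinate of $x$ over the prices in the cube of $p$. Lemma 2.1 with $\eta=s/3$ gives $\sigma\{\omega_x>s\}\le Cr/s^2$, where $C=18l^2b^3K^{l+1}$. For $r<1$, it follows that

$$\int\omega_x^2\,d\sigma=\int_0^b2s\,\sigma\{\omega_x>s\}\,ds\le r+2Cr\log(b/\sqrt r).$$

Keep $\theta=\epsilon/(16b^2)$. If the sample meets every cube that is not light, then any demands $x,y$ that agree on it satisfy

$$\int|x-y|^2d\sigma\le2b^2\theta+2l\int(\omega_x^2+\omega_y^2)\,d\sigma .$$

This is at most $\epsilon$ for some $m=O(\epsilon^{-1}\log(1/\epsilon))$. Substitute $N=m^l$ in (2). ∎

### 4.2 Restrictions Continuous Only at Zero

Positivity of $\rho$ outside $\mathcal C$ says that violations are visible under $\sigma$. The continuity in (R2) serves only to let the analyst select an *arbitrary* rationalizing preference in Step 3. It can be dropped if the analyst selects one with $T_k>\epsilon_k$ whenever one exists. Part 1 of the theorem uses only (R1). For part 2, note that $\succeq^*$ itself rationalizes the data, so $T_k>\epsilon_k$ holds surely once $\epsilon_k<\gamma(\rho(\succeq^*))$.

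### 4.3 Prices without a Density

The density is used only to show that Step 2 is feasible. Parts 1 and 2 of Theorem 3.1, and the resulting size and power guarantees, hold for every $\sigma$ under which the procedure can be run at all.

If demands share a Lipschitz constant in prices, as in GMT's 2026 revision, then no cube of a fine enough grid is rough. The proof of Proposition 2.2 then works for every $\sigma$, with $G=[0,K)^l$. A Lipschitz bound in income alone, over a compact range of incomes, does not suffice. The Appendix gives a distribution without a density for which Step 2 is impossible under such a bound.

## 5 Conclusion

GMT's test works because the weak axiom prevents demand from varying much on most small cubes of prices. A random sample that visits most cubes therefore pins down all rationalizing demands at once. This proves their theorem without learning theory, and it relieves the analyst of knowing a bound on income effects.

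## Appendix

This appendix gives the example announced in Section 4.3. It is a smoothed version of the piecewise linear construction of Afriat (1967).

Let $\mathcal X=[0,4]^2\times[0,200]$ and $W=[-2,2]^2$. Prices are $p_v=(4-v_1,\,4-v_2,\,1)/100$, with $v$ uniform on the unit circle. For a smooth, strictly convex $\varphi$ on $W$ whose partial derivatives are at most $2$ in absolute value, define

$$u_\varphi(z)=4z_1+4z_2+z_3-\varphi(z_1-2,\,z_2-2).$$

This utility represents a smooth, monotone, strongly convex preference. At prices $p_v$ and any income $I\in[1/2,2]$, the chosen $w=(z_1-2,z_2-2)$ maximizes $v\cdot w-\varphi(w)$ over $W$, and the remaining income is spent on good 3. All these demands are therefore income-Lipschitz on $[1/2,2]$ with constant $100$.

Let the true preference correspond to $\varphi^*(w)=|w|^2/2$, so that the DM chooses $w=v$. Given any sample $v^1,\dots,v^n$, put $g(w)=\max_jv^j\cdot w$. For $\kappa\in(0,1)$, let $g_\kappa$ be the convolution of $g$ with a smooth probability density supported in the ball of radius $\kappa$. The function $\varphi_\kappa=(1-\kappa)g_\kappa+\kappa\varphi^*$ meets the conditions above. Near $v^j$ we have $g(w)=v^j\cdot w$, so $\nabla\varphi_\kappa(v^j)=v^j$ for small $\kappa$. Hence $u_{\varphi_\kappa}$ rationalizes the data.

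For a unit vector $v$ outside the sample, the function $w\mapsto v\cdot w-g(w)$ is positively homogeneous and is positive at $w=v$. All its maximizers over $W$ thus lie on the boundary of $W$, at distance at least $1$ from $v$. Since $\varphi_\kappa\to g$ uniformly on $W$, every limit point of the choices under $\varphi_\kappa$ is such a maximizer. By Fatou's lemma, the generalization error of $u_{\varphi_\kappa}$ has lower limit at least $1$ as $\kappa\to0$. No sample size satisfies Step 2 when $\epsilon_k<1$ and $\delta_k<1$.
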